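# The Minimax Regret of Robust Decision Making

Claude

*Autonomous unpublished manuscript*

**Abstract.** We study sequential decision making when a model only confines the outcome distribution of each decision to a convex set, inside which an adversary chooses freely. Our main result determines the minimax regret of every class of such models, up to factors logarithmic in the horizon and in the size (or packing number) of the class; for expected regret there is also an additive square root of the horizon. The previously known upper and lower bounds differed by a power of the horizon. For robust linear bandits we obtain a bound that does not depend on the number of constraints, and we show that it is optimal up to a logarithmic factor.

## 1 Introduction

Robust decision making, as introduced by Appel and Kosoy [1], is the following game between Learner and Nature.

> **Robust Decision Protocol**
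>
> Nature secretly chooses a model $M\in\mathcal H$.
> FOR $t=1,\dots,T$:
> &emsp;Learner announces $a_t\in\mathbf A$.
> &emsp;Nature secretly chooses $Q_t\in M(a_t)$.
> &emsp;An outcome $o_t\sim Q_t$ is announced, and Learner earns $r_t:=r(a_t,o_t)$.

The *decision space* $\mathbf A$ is arbitrary, the *outcome space* $\mathbf O$ is finite, and the *reward function* $r:\mathbf A\times\mathbf O\to[0,1]$ is known. A *model* $M$ assigns to each decision $a$ a nonempty closed convex set $M(a)$ of distributions on $\mathbf O$. Learner knows the nonempty class $\mathcal H$. Nature's choice of $Q_t$ may depend on all earlier moves. None of our bounds depends on $|\mathbf A|$ or $|\mathbf O|$.

Single-valued models give structured bandits and episodic reinforcement learning. Set-valued models also cover unknown zero-sum Markov games in which the opponent's actions are hidden. There a decision is a policy, an outcome is the observed trajectory, and $M(a)$ is the set of trajectory laws that the opponent can produce against $a$.

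Write $r(a,Q)$ for the mean of $r(a,\cdot)$ under $Q$. The *value* of $M$ and Learner's *regret* are
$$
V_M:=\sup_a\min_{Q\in M(a)}r(a,Q),\qquad X:=TV_M-\sum_{t=1}^T r_t .
$$
Let $\mathrm{Reg}_T$ and $\mathrm{Reg}_T^+$ be the minimax values of $\mathbb E X$ and $\mathbb E\max(X,0)$. Learner may randomize; to avoid questions of measurability, each randomized move has countable support. Since Nature can always minimize the mean reward, $0\le\mathrm{Reg}_T\le\mathrm{Reg}^+_T$.

The problem is to find $\mathrm{Reg}_T$ for a given class. Appel and Kosoy bound it on both sides using their *fuzzy decision-estimation coefficient*, and point out that the bounds do not match. If the coefficient at scale $\epsilon$ is of order $\epsilon^{1/2}$, they place the regret between $T^{1/2}$ and $T^{3/4}$. If it is of order $\epsilon^{1/3}$, they place it between $T^{3/4}$ and $T^{5/6}$. These gaps remain even when the size of the class is ignored.

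In §2 we define a one-round quantity, the threshold coefficient, and from it a number $\Gamma_T$. In §3 we construct a strategy for Learner, and in §4 a strategy for Nature. Together they give
$$
c\,\Gamma_T-\sqrt T\ \le\ \mathrm{Reg}_T\ \le\ C\bigl(\Gamma_T\ln(NT)+1\bigr)\ln T, \tag{1}
$$
where $N\le|\mathcal H|$ is a packing number and $c,C>0$ are universal constants. For $\mathrm{Reg}^+_T$ the same holds with $1$ in place of $\sqrt T$. No regularity of the class is assumed.

In §5 we compare the threshold and fuzzy coefficients. We show that the true exponents in the two examples above are $3/4$ and $5/6$, and that the fuzzy coefficient cannot replace ours in (1).

In §6 we treat robust linear bandits of dimension $Z$ and condition number $\kappa$. Their worst-case regret is $\kappa Z\sqrt T$ up to a logarithmic factor.

## 2 Measuring the difficulty of a class

Throughout the paper $T\ge3$, and $Pf$ is the mean of a function $f$ under a distribution $P$.

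### 2.1 Distances

The affinity $\rho$ and the Hellinger distance $d$ are defined by
$$
\rho(P,Q):=\sum_o\sqrt{P(o)Q(o)},\qquad d^2(P,Q):=1-\rho(P,Q).
$$
The function $\rho$ is jointly concave, $d$ is a metric bounded by $1$, and
$$
2d^2(P,Q)\le\|P-Q\|_1\le\sqrt8\,d(P,Q). \tag{2}
$$
For a closed set $D$ of distributions, $d(P,D):=\min_{Q\in D}d(P,Q)$.

The distance between two models $M,M'$ is the supremum over $a$ of the Hausdorff $d$-distance between $M(a)$ and $M'(a)$. Let $N$ be the largest number of models in $\mathcal H$ whose pairwise distances exceed $1/T$. Our upper bounds assume $N<\infty$. The general lower bound does not involve $N$.

### 2.2 The threshold coefficient

A *prior* is a finitely supported distribution $w$ on $\mathcal H$. For $\gamma>0$ put
$$
J_\gamma(w,a):=\min_P\Bigl\{r(a,P)+\gamma\sum_Mw(M)\,d^2(P,M(a))\Bigr\},\qquad J_\gamma(w):=\sup_aJ_\gamma(w,a),
$$
where $P$ ranges over all distributions on $\mathbf O$. The second term in braces is the evidence that $P$ provides against the models, priced at $\gamma$ per unit. So $J_\gamma(w)$ is the amount of reward and evidence that Learner can secure in one round.

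The *threshold coefficient* is
$$
g(\gamma):=\sup_w\Bigl\{\min_{M:\,w(M)>0}V_M-J_\gamma(w)\Bigr\}. \tag{3}
$$
It is nonincreasing and at most $1$. It is also nonnegative, as one sees by taking $w$ to be a point mass. Finally,
$$
\Gamma_T:=\inf_{\gamma>0}\max\{\gamma,\,Tg(\gamma)\}.
$$

The minimum in (3) holds all models in the support of $w$ to one common target. Accordingly, Learner will pursue one target at a time.

## 3 A strategy for Learner

We use two standard results. Sion's minimax theorem [17] allows us to interchange inf and sup for a continuous convex-concave function on a product of convex sets, one of which is compact. Ville's inequality [19] says that a nonnegative supermartingale starting from $1$ ever reaches $x$ with probability at most $1/x$.

### 3.1 One round of betting

Each model will hold some capital, which is multiplied by a factor $f(o)$ when outcome $o$ occurs. The first lemma chooses these factors so that a true model is unlikely to lose much, while a low reward always reduces the total capital. Controlling a pool of bettors for every outcome is the method of defensive forecasting [20]. Bets based on the Hellinger distance to a convex set are used in [1].

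**Lemma 1.** *Fix a decision $a$, nonempty closed convex sets of distributions $D_1,\dots,D_n$, and a probability vector $w$. Suppose that*
$$
b<\min_P\Bigl\{r(a,P)+\gamma\sum_jw_j\,d^2(P,D_j)\Bigr\}.
$$
*Then there are functions $f_j:\mathbf O\to(0,\infty)$ such that $Q(1/f_j)\le1$ for all $j$ and all $Q\in D_j$, and*
$$
\sum_jw_jf_j(o)\le1+\frac{r(a,o)-b}{\gamma}\qquad\text{for all }o .
$$

**Proof.** Let $\mathcal F_j$ be the set of positive $f$ with $\max_{Q\in D_j}Q(1/f)\le1$. It is nonempty and convex.

Minimizing separately for each outcome gives $\rho(P,Q)=\inf_{f>0}\frac12\bigl(Pf+Q(1/f)\bigr)$. By Sion's theorem,
$$
1-d^2(P,D_j)=\inf_{f>0}\tfrac12(Pf+c_f),\qquad c_f:=\max_{Q\in D_j}Q(1/f).
$$
The function $c_ff$ belongs to $\mathcal F_j$, and $P(c_ff)\le\bigl(\frac12(Pf+c_f)\bigr)^2$. Hence
$$
\inf_{f\in\mathcal F_j}Pf\le\bigl(1-d^2(P,D_j)\bigr)^2\le1-d^2(P,D_j).
$$
It follows that
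$$
b<\min_P\ \sup_{f_1\in\mathcal F_1,\dots,f_n\in\mathcal F_n}\Bigl\{r(a,P)+\gamma\Bigl(1-\sum_jw_jPf_j\Bigr)\Bigr\}.
$$
By Sion's theorem again, some $f_1,\dots,f_n$ make the expression in braces exceed $b$ for every $P$. Take $P$ to be the point mass at $o$. ∎

### 3.2 Pursuing a given target

Fix $\gamma>0$ and set
$$
\Delta:=g(\gamma)+3\gamma/T,\qquad B:=\gamma\ln(NT^2)+1 .
$$
For a target $\theta\in\mathbb R$, the *deficit* after $t$ rounds is $\sum_{i\le t}(\theta-\Delta-r_i)$.

**Lemma 2.** *For each $\theta$, Learner has a deterministic strategy $\mathcal S_\theta$ with the following property. If the true model satisfies $V_M\ge\theta$, then, whatever Nature does, the deficit ever exceeds $B-1$ with probability at most $T^{-2}$.*

**Proof.** If no model has value at least $\theta$, any strategy will do. Otherwise, among the models of value at least $\theta$, choose a maximal collection $M_1,\dots,M_n$ with pairwise distances exceeding $1/T$. Then $n\le N$. Put
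$$
D_j(a):=\{Q:\ d(Q,M_j(a))\le1/T\}.
$$
These sets are closed, and they are convex because $\rho$ is jointly concave. The triangle inequality gives
$$
d^2(P,D_j(a))\ge d^2(P,M_j(a))-2/T .
$$

By (3), every prior $w$ on $\{M_1,\dots,M_n\}$ has $J_\gamma(w)\ge\theta-g(\gamma)$. So there is a decision $a$ with $J_\gamma(w,a)>\theta-g(\gamma)-\gamma/T$. For this decision, Lemma 1 applies to the sets $D_j(a)$ with $b=\theta-\Delta$.

The strategy starts from capitals $K_{0,j}:=1$. In round $t$ it takes $w_j$ proportional to $K_{t-1,j}$, plays the decision just described, and sets $K_{t,j}:=K_{t-1,j}f_j(o_t)$. By Lemma 1 and the inequality $1+x\le e^x$,
$$
\sum_jK_{t,j}\le N\exp\Bigl(-\frac1\gamma\sum_{i\le t}(\theta-\Delta-r_i)\Bigr).
$$
Thus the deficit is at most $\gamma\ln(N/K_{t,j})$ for every $j$.

Suppose $V_M\ge\theta$. By maximality of the collection, there is a $j$ with $M(a)\subseteq D_j(a)$ for all $a$. Then $1/K_{t,j}$ is a positive supermartingale starting from $1$. By Ville's inequality it reaches $T^2$ with probability at most $T^{-2}$. ∎

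### 3.3 Finding the right target

Learner does not know $V_M$, and refuting one excessive target may cost $B$. Trying all targets on a fine grid would be too expensive. However, an excessive target that survives for a long time earns more than $V_M$ per round, and this surplus can pay for a later refutation. The following algorithm divides the game into *trials* so as to use this surplus.

> **Target Search Algorithm**
>
> **Parameter:** $\gamma>0$
> $u:=1$, $s:=1$.
> REPEAT until $T$ rounds have been played:
> &emsp;Start a fresh copy of $\mathcal S_\theta$ with $\theta:=u-s$.
> &emsp;Run it for $\lceil2B/s\rceil$ rounds, aborting as soon as its deficit exceeds $B-1$.
> &emsp;If the trial is aborted, $(u,s):=(u-s,\,2s)$.
> &emsp;If it is completed without being aborted, $(u,s):=(u,\,s/2)$.

**Theorem 1.** *For every $\gamma>0$, the Target Search Algorithm guarantees*
$$
\mathbb E\max(X,0)\le Tg(\gamma)+50\bigl(\gamma\ln(NT^2)+1\bigr)\ln T .
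$$

**Proof.** There are at most $T$ trials. Apply Lemma 2 conditionally on the history at the start of each. With probability at least $1-1/T$, no trial with $\theta\le V_M$ is aborted. We work on this event, on which $x:=u-V_M$ is always nonnegative.

An abort leaves $x+s$ unchanged, and a completion decreases it. Initially $x+s\le2$, so $s\le2$ at all times.

Define the *cost* of a trial as the sum of $V_M-\Delta-r_t$ over its rounds. The deficit grows by at most $1$ per round, so it ends at most at $B$. Since $V_M-\theta=s-x$, a trial of length $\ell$ costs at most $B+(s-x)\ell$. There are three cases.

- An aborted trial has $x>s$, and costs at most $B$. Let $n_1$ be the number of these.
- A completed trial with $x\ge2s$ costs at most $B-2B=-B$. Let $n_2$ be the number of these.
- Any other trial costs at most $B+s\lceil2B/s\rceil\le5B$. This case covers the $n_3$ completed trials with $x<2s$, and possibly one trial cut short by the end of the game.

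The final value of $s$ is $2^{n_1-n_2-n_3}\le2$. Hence $n_1\le n_2+n_3+1$.

A completion with $x<2s$ multiplies $x+s$ by at most $5/6$. A completed trial has length at most $T$, so at its start $x+s\ge s\ge2/T$. If $n_3\ge1$, this gives $2(5/6)^{n_3-1}\ge2/T$. Therefore $n_3\le1+6\ln T$.

The total cost is thus at most
$$
B(n_1-n_2+5n_3+5)\le B(6n_3+6)\le B(12+36\ln T).
$$
The regret $X$ equals the total cost plus $T\Delta$. Outside our event, $X\le T$. Consequently
$$
\mathbb E\max(X,0)\le Tg(\gamma)+3\gamma+1+B(12+36\ln T).
$$
It remains to note that $3\gamma+1\le2B$ and $\ln T\ge1$. ∎

## 4 A strategy for Nature

Nature will imitate a reference environment that offers little reward and little evidence. The difficulty is that regret can be negative in individual rounds, so Learner might recover early losses later. Nature prevents this by ending the imitation as soon as the accumulated shortfall is large in absolute value.

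We need a chain rule for the Hellinger distance. It is known [9, 6], and we include a short proof.

**Lemma 3.** *Consider two random walks from the root to a leaf of a finite tree, with transition laws $P_v$ and $Q_v$ at each internal node $v$. Let $\mathbb P$ and $\mathbb Q$ be the laws of the two paths. Then*
$$
d^2(\mathbb P,\mathbb Q)\le8\,\mathbb E_{\mathbb P}\sum_vd^2(P_v,Q_v),
$$
*where the sum is over the internal nodes visited.*

**Proof.** Let $h(v)$ be the squared distance between the laws of the walks started at $v$; it is $0$ at the leaves. Fix an internal node $v$ and write $P=P_v$, $Q=Q_v$, $\delta=d^2(P,Q)$. Let $\bar h$ and $\sigma^2$ be the mean and variance of $h(v')$ for a child $v'\sim P$. Factorizing the affinity and using Cauchy–Schwarz,
$$
\begin{aligned}
h(v)&=\delta+\sum_{v'}\sqrt{P(v')Q(v')}\,h(v')\\
&=\delta+(1-\delta)\bar h+\sum_{v'}\bigl(\sqrt{Q(v')}-\sqrt{P(v')}\bigr)\sqrt{P(v')}\,\bigl(h(v')-\bar h\bigr)\\
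&\le\bar h+\delta+\sigma\sqrt{2\delta}.
\end{aligned}
$$
The function $\psi(x):=x+x^2$ is increasing and $3$-Lipschitz on $[0,1]$, and $\psi(\bar h)=\mathbb E_P\psi(h(v'))-\sigma^2$. So
$$
\psi(h(v))\le\mathbb E_P\psi(h(v'))-\sigma^2+3\delta+3\sigma\sqrt{2\delta}\le\mathbb E_P\psi(h(v'))+7.5\,\delta .
$$
Iterate this from the root and use $h\le\psi(h)$. ∎

**Theorem 2.** *Let $\gamma>0$ and $R:=\min\{Tg(\gamma)/2,\ 2^{-15}\gamma\}$. If $R\ge1$, then $\mathrm{Reg}^+_T\ge R/8$. If $R\ge2\sqrt T$, then $\mathrm{Reg}_T\ge R/8$.*

**Proof.** Put $\delta:=g(\gamma)/2>0$. By (3), there is a prior $w$ such that $J_\gamma(w)\le\theta-\delta$, where $\theta$ is the smallest value of a model in its support. For each $a$, let $P_a$ attain the minimum in $J_\gamma(w,a)$, and let $Q_{M,a}$ be a point of $M(a)$ nearest to $P_a$. Then
$$
\theta-r(a,P_a)\ge\delta+\gamma I(a),\qquad I(a):=\sum_Mw(M)\,d^2(P_a,Q_{M,a}). \tag{4}
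$$

Let $Y_t:=\sum_{i\le t}(\theta-r_i)$. Let $\tau$ be the first $t\le T$ with $|Y_t|\ge R$, or $T$ if there is none. Then $|Y_\tau|\le R+1\le2R$.

Nature draws $M\sim w$ and plays $Q_{M,a_t}$ for $t\le\tau$. Afterwards she minimizes the mean reward over $M(a_t)$, which makes it at most $V_M$. Since $V_M\ge\theta$, the conditional mean of $X$, given $M$ and the first $\tau$ rounds, is at least $Y_\tau$. Writing $\mathbb E_M$ for expectation given $M$, we obtain
$$
\mathbb E_MX\ge\mathbb E_MY_\tau,\qquad\mathbb E_M\max(X,0)\ge\mathbb E_M\max(Y_\tau,0), \tag{5}
$$
the second by Jensen's inequality. Nature's strategy does not depend on Learner's, so by averaging we may assume that Learner is deterministic.

Let $\bar{\mathbb E}$ be expectation in the reference environment, where $o_t\sim P_{a_t}$. Put $\bar I:=\bar{\mathbb E}\sum_{t\le\tau}I(a_t)$. By (4) and optional stopping,
$$
m:=\bar{\mathbb E}Y_\tau\ge\delta\,\bar{\mathbb E}\tau+\gamma\bar I . \tag{6}
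$$
Since $m\le2R$, we have $\bar I\le2R/\gamma\le2^{-14}$.

Let $\xi$ be either $Y_\tau$ or $\max(Y_\tau,0)$. Apply Lemma 3 to the tree of outcome sequences stopped at $\tau$. Together with (2) and Jensen's inequality, it gives
$$
\sum_Mw(M)\,\bigl|\mathbb E_M\xi-\bar{\mathbb E}\xi\bigr|\le2R\cdot\sqrt8\cdot\sqrt{8\bar I}\le R/8 .
$$
In view of (5), it suffices to prove $\bar{\mathbb E}\xi\ge R/4$ under the corresponding hypothesis on $R$.

Suppose first that $|Y_\tau|<R$ with reference probability at least $1/2$. On that event $\tau=T$. Then (6) gives $m\ge\delta T/2\ge R/2$, which settles both choices of $\xi$.

Otherwise $\bar{\mathbb E}|Y_\tau|\ge R/2$. Since $m\ge0$, this already gives $\bar{\mathbb E}\max(Y_\tau,0)\ge R/4$. For $\xi=Y_\tau$, decompose $Y$ into a predictable process and a martingale. By (4) the predictable part is nonnegative, and its mean at time $\tau$ is $m$. The martingale increments have conditional variances at most $1/4$. Hence
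$$
R/2\le\bar{\mathbb E}|Y_\tau|\le m+\sqrt T/2 ,
$$
so $m\ge R/4$ when $R\ge2\sqrt T$. ∎

**Corollary 1.** *There is a universal constant $C$ such that, for every class,*
$$
\mathrm{Reg}_T\ge2^{-19}\Gamma_T-\sqrt T,\qquad 2^{-19}\Gamma_T-1\le\mathrm{Reg}^+_T\le C\bigl(\Gamma_T\ln(NT)+1\bigr)\ln T .
$$
*In particular, (1) holds.*

**Proof.** For the upper bound, apply Theorem 1 with $\gamma$ approaching the infimum that defines $\Gamma_T$. For the lower bounds we may assume $\Gamma_T>0$. Take $\gamma:=\Gamma_T/2$. Then $Tg(\gamma)\ge\Gamma_T$, so $R=2^{-16}\Gamma_T$ in Theorem 2. If the relevant hypothesis on $R$ fails, the claimed lower bound is negative and holds trivially. ∎

Both strategies have a restricted form. Learner's is deterministic, and Nature's consists of two stationary environments with a single switch between them. So, within the accuracy of Corollary 1, Learner gains nothing from randomization and Nature gains nothing from further adaptivity.

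## 5 Relation to the fuzzy coefficient

Replacing the minimum in (3) by an average gives
$$
\bar g(\gamma):=\sup_w\Bigl\{\sum_Mw(M)V_M-J_\gamma(w)\Bigr\}.
$$

**Lemma 4.** *For every $\gamma>0$,*
$$
g(\gamma)\le\bar g(\gamma)\le\frac1\gamma\int_0^\gamma g(s)\,ds .
$$

**Proof.** The first inequality is immediate. For the second, fix $w$. For $u\in(0,1]$, let $\theta(u)$ be the largest $\theta$ with $w\{M:V_M\ge\theta\}\ge u$. Let $w_u$ be $w$ conditioned on $V_M\ge\theta(u)$. Then $uw_u\le w$, so $J_{u\gamma}(w_u)\le J_\gamma(w)$. By (3),
$$
\theta(u)-J_\gamma(w)\le g(u\gamma).
$$
Integrate over $u$, using $\int_0^1\theta(u)\,du=\sum_Mw(M)V_M$. ∎

We now recall the coefficients of [1], assuming $\mathcal H$ compact. For a single-valued reference model $\bar M$, the offset coefficient is
$$
\mathrm{dec}_\gamma(\bar M):=\inf_\pi\sup_{M\in\mathcal H}\mathbb E_{a\sim\pi}\bigl[V_M-r(a,\bar M(a))-\gamma\,d^2(\bar M(a),M(a))\bigr].
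$$
By Propositions 1 and 2 of [1], the fuzzy coefficient is
$$
\varphi(\epsilon)=\sup_{\bar M}\inf_{\gamma\ge0}\bigl\{\max(\mathrm{dec}_\gamma(\bar M),0)+\gamma\epsilon^2\bigr\}.
$$

The expression in square brackets is Lipschitz in $M$, uniformly in $a$. Passing to finite nets of $\mathcal H$ and applying the minimax theorem, we may replace $\inf_\pi\sup_M$ by $\sup_w\inf_a$. The distribution $\bar M(a)$ can then be chosen separately for each $a$, so $\sup_{\bar M}\mathrm{dec}_\gamma(\bar M)=\bar g(\gamma)$. Since $\mathrm{dec}_\gamma(\bar M)$ is nonincreasing in $\gamma$, for all $\gamma,\epsilon>0$ we have
$$
\min\{\bar g(\gamma),\gamma\epsilon^2\}\le\varphi(\epsilon)\le\bar g(\gamma)+\gamma\epsilon^2 . \tag{7}
$$

### 5.1 Power laws

When $\varphi(\epsilon)$ is of order $\epsilon^p$, the lower bound of [1] has exponent $1-p/(2-2p)$ and the upper bound has exponent $1-p/2$. The second exponent is the correct one.

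**Corollary 2.** *Let $\mathcal H$ be compact, and suppose $\varphi(\epsilon)=\Theta(\epsilon^p)$ as $\epsilon\to0$, where $0<p<1$. Then $\mathrm{Reg}_T=\Omega(T^{1-p/2})$. If moreover $\ln N=O(\ln T)$, then $\mathrm{Reg}_T=O(T^{1-p/2}\ln^2T)$.*

**Proof.** Put $q:=p/(2-p)<1$. Use the right side of (7) with $\epsilon$ a small multiple of $\gamma^{-1/(2-p)}$. This gives $\bar g(\gamma)\ge c_1\gamma^{-q}$ for large $\gamma$. The left side, with a large multiple, gives $\bar g(\gamma)\le c_2\gamma^{-q}$ for large $\gamma$. Since $\bar g\le1$, increasing $c_2$ makes the latter true for all $\gamma>0$.

By Lemma 4 and the monotonicity of $g$, for $\eta\in(0,1)$ and large $\gamma$,
$$
c_1\gamma^{-q}\le\frac{c_2\,\eta^{1-q}}{1-q}\,\gamma^{-q}+g(\eta\gamma).
$$
Fixing $\eta$ small enough shows that $g(\gamma)=\Theta(\gamma^{-q})$. Thus $\Gamma_T=\Theta(T^{1/(1+q)})=\Theta(T^{1-p/2})$. This dominates $\sqrt T$, and Corollary 1 gives both claims. ∎

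### 5.2 A counter-example without power laws

In general $\bar g$ cannot replace $g$ in Theorem 2. We adapt an example of Foster, Golowich and Han [5].

Let $T=n^2$, and take single-valued models indexed by $i\in\{0,\dots,n\}$. There are three kinds of decision.

- A safe decision pays $1/2$ and reveals nothing.
- A probe pays $0$ and reveals $i$ with probability $1/n$.
- For $j=1,\dots,n$, decision $j$ pays $1$ if $j=i$ and $0$ otherwise. It reveals only this payment.

Probing until $i$ is revealed shows that $\mathrm{Reg}_T\le n=\sqrt T$.

Now let $w$ spread mass $\mu:=\min\{1,n/(2\gamma)\}$ evenly over $i\ge1$, and put the rest on $i=0$. Taking $P$ from model $0$ shows that $J_\gamma(w,a)\le1/2$ for every $a$. The mean value is $1/2+\mu/2$, so $\bar g(\gamma)\ge\mu/2$. Hence
$$
\max\{\gamma,T\bar g(\gamma)\}\ge T^{3/4}/2\qquad\text{for all }\gamma .
$$
Likewise, (7) with $\gamma=T^{3/4}/2$ gives $T\varphi(T^{-1/2})\ge T^{3/4}/2$. For this class the fuzzy coefficient overstates the regret by a factor of order $T^{1/4}$.

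## 6 Robust linear bandits

In Kosoy's robust linear bandits [11, 1], models are indexed by a subset $\mathcal Z$ of $\mathbb R^Z$. There is a known function $F(a,z,o)$, linear in $z\in\mathbb R^Z$, with values in a normed space of dimension $W$. Writing $F(a,z,P)$ for its mean under $o\sim P$, the models are the nonempty sets
$$
M_z(a):=\{P:\ F(a,z,P)=0\}.
$$
We say that the class has *condition number at most* $\kappa\ge1$ if, for all $a$, $o$, $P$ and $z\in\mathcal Z$,
$$
\|F(a,z,o)\|\le1,\qquad\min_{Q\in M_z(a)}\|P-Q\|_1\le\kappa\,\|F(a,z,P)\| . \tag{8}
$$
The bound in [1] is $\tilde O\bigl((1+1/\mathrm{sine})RZ\sqrt{WT}\bigr)$, where sine and $R$ are two conditioning parameters. Our $\kappa$ takes the place of the product $(1+1/\mathrm{sine})R$.

### 6.1 The number of constraints does not matter

**Theorem 3.** *Under (8), $\mathrm{Reg}^+_T=O\bigl(\kappa Z\sqrt T\ln(\kappa T)\bigr)$, with a universal constant.*

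**Proof.** Fix a prior $w$ and $\eta>0$. For each $z$ in its support, choose $a_z$ with $\min_{Q\in M_z(a_z)}r(a_z,Q)\ge V_{M_z}-\eta$. Let $P_z$ attain the minimum in $J_\gamma(w,a_z)$. Let $\lambda_z$ be a linear functional of norm at most $1$ with $\lambda_z(F(a_z,z,P_z))=\|F(a_z,z,P_z)\|$. Define
$$
A_{zz'}:=\sqrt{w(z)w(z')}\;\lambda_z\bigl(F(a_z,z',P_z)\bigr),\qquad I:=\sum_{z,z'}w(z)w(z')\,d^2\bigl(P_z,M_{z'}(a_z)\bigr).
$$
By linearity in $z'$, the matrix $A$ has rank at most $Z$.

The first part of (8) and (2) give $\|F(a,z',P)\|\le\sqrt8\,d(P,M_{z'}(a))$. So the squared Frobenius norm of $A$ is at most $8I$. As in Russo and Van Roy [16], we bound the trace by the square root of the rank times the Frobenius norm. The second part of (8) then yields
$$
\sum_zw(z)\bigl(V_{M_z}-r(a_z,P_z)\bigr)\le\eta+\frac\kappa2\operatorname{tr}A\le\eta+\kappa\sqrt{2ZI}\le\eta+\gamma I+\frac{\kappa^2Z}{2\gamma}.
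$$
On the other hand,
$$
J_\gamma(w)\ge\sum_zw(z)J_\gamma(w,a_z)=\sum_zw(z)\,r(a_z,P_z)+\gamma I .
$$
Letting $\eta\to0$, we obtain $g(\gamma)\le\bar g(\gamma)\le\kappa^2Z/(2\gamma)$.

The set $\mathcal Z$ lies in the unit ball of the seminorm $|z|:=\sup_{a,o}\|F(a,z,o)\|$. If $|z-z'|\le2/(\kappa T^2)$, then (8) and (2) show that $M_z$ and $M_{z'}$ are within distance $1/T$. A comparison of volumes gives $N\le(1+\kappa T^2)^Z$. Now apply Theorem 1 with $\gamma:=\kappa\sqrt T/\ln(\kappa T)$. ∎

### 6.2 The remaining factors are necessary

Our hard class has a reward that is nearly flat away from the best decision. Locating such a peak is the burn-in problem for ridge bandits studied by Rajaraman et al. [15].

**Theorem 4.** *There are universal constants $c,C>0$ with the following property. Whenever $\kappa\ge4$, $Z\ge C\ln\kappa$ and $T\ge\kappa^2Z^2$, some class satisfying (8), with $W=1$, has $\mathrm{Reg}_T\ge c\,\kappa Z\sqrt T$.*

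**Proof.** Put $n:=Z-1$, $k:=\kappa/4$ and $\delta:=kn/(128\sqrt T)\le1/2$. Choose $C$ so large that $n\ge100$ and $k^2n^2\le e^{n/16}$.

Let $\mathbf O=\{-1,1\}$ and $r(a,o)=(1+o)/2$. Decisions $a$ and vectors $v$ range over $\{\pm n^{-1/2}\}^n$. The parameters are $z=(z_0,v)$ with $z_0=1$, and
$$
F(a,z,o):=\frac{\bigl((1+k)z_0-k\langle a,v\rangle\bigr)o-\delta z_0}{4k}.
$$
The coefficient of $o$ in the numerator lies in $[1,1+2k]$, so (8) holds. The set $M_z(a)$ consists of one distribution, whose mean is $f(\langle a,v\rangle)$, where
$$
f(x):=\frac{\delta}{1+k(1-x)} .
$$
Call round $t$ *close* if $\langle a_t,v\rangle>1/2$, and let $L$ be the number of close rounds. We have $f(1)=\delta$ and $f(1/2)\le2\delta/3$, so
$$
\mathbb EX\ge\frac\delta6\,\mathbb E(T-L). \tag{9}
$$

Draw $v$ uniformly at random. We may then assume that Learner is deterministic. We will use the fact that two laws on $\mathbf O$ with means $m,m'\in[0,1/2]$ have Kullback–Leibler divergence at most $\frac43(m-m')^2$.

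First consider a *flattened* environment, in which $f(x)$ is replaced by $f(\min\{x,1/2\})$. This function is $(4\delta/k)$-Lipschitz. Changing one sign of $v$ changes $\langle a,v\rangle$ by $2/n$. So the laws of the history $H$ under two neighbouring vectors $v$ have divergence at most
$$
T\cdot\frac43\Bigl(\frac{8\delta}{kn}\Bigr)^2\le\frac{86}{128^2}.
$$
The coordinates of $v$ are independent, so the mutual information satisfies
$$
\mathrm I(v;H)\le\sum_j\mathrm I(v_j;H\mid v_{-j})\le\frac{86\,n}{128^2}.
$$

Put $y:=1/(12\delta^2)$. Since $kn\ge100$, we have $y\le T/2$. If $H$ were independent of $v$, the inequalities of Hoeffding and Markov would give
$$
\Pr(L>y)\le Te^{-n/8}/y\le k^2n^2e^{-n/8}\le e^{-n/16}.
$$
Data processing for the event $\{L>y\}$ therefore shows that, in the flattened environment,
$$
\Pr(L>y)\le\frac{\mathrm I(v;H)+\ln2}{n/16}\le\frac14 .
$$

Now consider a hybrid environment that follows the true law on the first $\lfloor y\rfloor$ close rounds and the flattened law on all other rounds. The event $\{L\le y\}$ has the same probability in the hybrid and true environments. For every $v$, the divergence between the hybrid and flattened laws of $H$ is at most $\frac43y\delta^2=1/9$. By Pinsker's inequality, their total variation distance is below $1/4$.

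Hence $L\le T/2$ with probability at least $1/2$ in the true environment. By (9), $\mathbb EX\ge\delta T/24$, which is of order $\kappa Z\sqrt T$. ∎

For this class the proof of Theorem 3 gives $\Gamma_T\le\kappa\sqrt{ZT}$. So the upper bound in (1) must depend on $N$.

## 7 Related work and directions of further research

Decision-estimation coefficients were introduced for single-valued models by Foster, Kakade, Qian and Rakhlin [7]. Foster, Golowich and Han [5] obtained nearly matching bounds in that setting using a constrained coefficient, under a growth condition. Chen et al. [3] refined the lower bounds. Chen and Rakhlin [4] allow the environment to move within a constraint set, but their regret is not measured against the maximin value.

The protocol and benchmark of this paper are those of Appel and Kosoy [1], who build on Kosoy's work on incomplete models [10, 11]. Their upper bound already has the exponent found in Corollary 2; the new part of that corollary is the lower bound. The threshold coefficient and the target search are what make the characterization hold without a power law.

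The bets in Lemma 1 are related to tests between convex sets of distributions [2, 8]. Choosing a decision together with a weight update appears in the work of Lattimore and György [12] and of Xu and Zeevi [21]. Aiming at a fixed reward level is known in the bandit literature as satisficing; see, e.g., [14].

Regret against the value of a Markov game with a hidden opponent was studied by Tian et al. [18], who obtained $T^{2/3}$ for tabular games. Liu et al. [13] recently obtained $\sqrt T$. Corollary 1 applies to any class of such games with a finite trajectory space, when the opponent knows the policy in use and may use history-dependent strategies.

We leave the following questions open.

- The factor $\ln N$ separates the two sides of (1), as it does for single-valued models. It is not known which finer quantity should replace it for a given class.
- Our search for the unknown value costs a factor $\ln T$. We do not know whether this is necessary.
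- The strategy of §3 keeps a weight for every element of a net. We make no claim of computational efficiency, and an efficient algorithm attaining Theorem 3 would be of interest.
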